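# One-simulation SPSA algorithms that converge to local minima for hidden Markov models

Claude

*Autonomous unpublished manuscript*

We give two Simultaneous Perturbation Stochastic Approximation (SPSA) algorithms, each driven by one simulation, for minimizing the long-run average cost of a hidden Markov model over a box in $\mathbb R^N$. The first applies to every cost that is Hölder of some order $s\in(0,2]$, and the second to $s>1$. Almost surely the costs of the iterates converge and every limit point is a local minimum, in the sense that no cheaper point can be reached from it without raising the cost. No nondegeneracy, analyticity or Sard-type condition is needed. The gains decay polynomially. The result holds if an exponent $\tau$ of the schedule is at least $1+2(N-1)/s$, and it fails for every smaller $\tau>1$.

## 1. Introduction

SPSA (Spall, 1992) estimates a gradient from a number of simulations that does not grow with the dimension. Bhatnagar *et al.* (2001) developed two-timescale versions, SPSA-1 and SPSA-2, for the average cost $J$ of a hidden Markov model. Their Theorems 4.2 and 4.5 concern a continuously differentiable $J$. They state that, for each $\eta>0$ and each small enough perturbation size, the iterates converge almost surely to the $\eta$-neighborhood of the set $K$ of stationary points. This leaves a residual error, and it does not distinguish minima from saddles or maxima.

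Later work made the approach to stationarity quantitative. Tadić and Doucet (2017) bound the asymptotic effect of gradient bias. Liu *et al.* (2024) and Kartikey and Bhatnagar (2026) give finite-time bounds on the gradient norm for derivative-free schemes with Markov noise. Liu *et al.* (2026) treat nonsmooth costs with independent samples.

Convergence to minima is usually derived from avoidance theorems, which need a linearly unstable direction at each unwanted point (Pemantle, 1990; Raimond and Tarrès, 2023; Qiu *et al.*, 2026). Karatapanis (2018) handles degenerate points of finite order in one dimension. Without such structure, stochastic subgradient methods can converge to non-minimizers (Li, 2026).

Annealing gives convergence in probability to global minima, but at a logarithmically decreasing temperature (Kushner, 1987; Hajek, 1988; Gelfand and Mitter, 1991; for SPSA, Maryak and Chin, 2008). At a fixed temperature, Zhang *et al.* (2017) bound hitting times through a restricted Cheeger constant.

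In this paper we prove almost sure convergence to local minima, in Hajek's sense, with polynomially decaying gains and no assumption on the geometry of $J$. Theorem 4.2 strengthens the result of Bhatnagar *et al.* (2001) in four ways:

1. The error $\eta$ is removed.
2. Stationary points are replaced by local minima, however degenerate or numerous the other stationary points are.
3. Differentiability is weakened to Hölder continuity of any order.
4. One simulation replaces two.

We also find the exact schedule exponent that our algorithms require in each Hölder class. To our knowledge, neither the convergence theorem nor this threshold was known, even for methods that observe gradients.

Section 2 states the problem and Section 3 the algorithms. Section 4 proves convergence, with four proofs deferred to the Appendix. Section 5 shows that the exponent is sharp, and Section 6 concludes.

## 2. The optimization problem

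Let $C\subset\mathbb R^N$ be a product of nondegenerate compact intervals and $\pi$ the projection onto $C$. Perturbed parameters will lie in $C^+=\{\theta:\operatorname{dist}(\theta,C)\le\sqrt N\}$. Any neighborhood of $C$ would do if the algorithms were started at a later stage.

The process $Z(j)=(X(j),Y(j))$ takes values in a Euclidean space, and only $Y(j)$ is observed. It has a fixed initial law and transition kernels $p_\theta$, $\theta\in C^+$. A parameter sequence $\{\tilde\theta_j\}$ is an *M-sequence* if, given $(Z(i),\tilde\theta_i)_{i\le j}$, the law of $Z(j+1)$ is $p_{\tilde\theta_j}(Z(j),\cdot)$.

The cost $h$ is bounded and continuous. After adding a constant, we take $h\ge1$. We wish to minimize over $C$ the function
$$J(\theta)=\int h(y)\,\mu_\theta(dx,dy),$$
where $\mu_\theta$ is the invariant law of $p_\theta$. Fix $s\in(0,2]$.

**Assumptions**

- **(A1)** If $s\le1$, then $J$ is Hölder of order $s$ on $C^+$. If $s>1$, then $\nabla J$ is Hölder of order $s-1$ on $C^+$.
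- **(A2)** The map $(\theta,z)\mapsto p_\theta(z,\cdot)$ is weakly continuous, and each $p_\theta$ has exactly one invariant law.
- **(A3)** There is a continuous $W\ge0$, tending to infinity at infinity, such that $\sup_j\mathbb EW(Z(j))<\infty$ under every M-sequence.

The hypotheses of Theorem 4.2 of Bhatnagar *et al.* (2001), read on $C^+$, imply these with $s=1$.

Let $K_0$ be the set of $x\in C$ such that $J$ is constant on the connected component of $\{\theta\in C:J(\theta)\le J(x)\}$ that contains $x$. This is the continuous form of the definition of a local minimum in Hajek (1988). It excludes, for example, a flat shelf with a downhill exit. Corollary 4.1 relates it to the ordinary definition.

To measure the simulation error, put
$$\rho(L)=\sup\ \mathbb E\Big|\frac1L\sum_{i=1}^Lh(Y(j+i))-J(\tilde\theta_j)\Big|.$$
The supremum is over all $j\ge0$ and all M-sequences with $\tilde\theta_j=\dots=\tilde\theta_{j+L-1}$.

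**Lemma 2.1.** *Under (A1)–(A3), $\rho(L)\to0$ as $L\to\infty$.*

The proof is in the Appendix.

## 3. One-simulation SPSA algorithms

### 3.1. The algorithms

Both algorithms run in stages $k=1,2,\dots$, with constant gains within each stage. Put $\bar s=\min(s,1)$. Each algorithm specifies a number $\sigma\in(0,1/2]$ below. Choose $\tau\ge1$ and $\gamma\ge(\tau+1+2/\bar s)/\sigma$, and set
$$T_k=2^{-k^2},\qquad \ell_k=T_k^{1/\bar s},\qquad \lambda_k=T_k^\tau,\qquad \varepsilon_k=T_k^\gamma,\qquad a_k=\frac{\varepsilon_k^2\ell_k^2}{T_k}.$$
Here $T_k$ acts as a temperature, $a_k$ is the step size, and $1/\lambda_k$ will be the mean sum of the step sizes in stage $k$. The choice of $\gamma$ gives
$$\frac{\varepsilon_k^{2+\sigma}}{a_k\lambda_k}\le T_k^2,\qquad \varepsilon_k\le\ell_kT_k^2,\qquad \frac{\varepsilon_k}{T_k}\le\varepsilon_k^\sigma. \tag{1}$$
By Lemma 2.1 we can choose block lengths $L_k$ with
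$$\rho(L_k)=O(\varepsilon_k^2). \tag{2}$$

Stage $k$ consists of $M_k$ updates, where $M_k$ is geometric on $\{0,1,\dots\}$ with mean $1/(a_k\lambda_k)$. The $M_k$, the perturbations $\Delta(n)$ and the noise driving the model are mutually independent. Put $n_k=M_1+\dots+M_{k-1}$, and fix $\theta(0)\in C$.

For $n_k\le n<n_{k+1}$, continue the simulation for $L_k$ steps at the parameter $\theta(n)+\delta_k\Delta(n)$. Let $H(n)$ be the average of the $L_k$ costs observed, and update
$$\theta(n+1)=\pi\Big(\theta(n)-\Big[b_k+\frac{a_kH(n)}{\delta_k}\Big]\Delta(n)\Big). \tag{3}$$

**SPSA-S (any $s\in(0,2]$).** The vector $\Delta(n)$ is uniform on the sphere of radius $\sqrt N$, and
$$\delta_k=\ell_k,\qquad b_k=\sqrt{2a_kT_k},\qquad \sigma=\bar s/2.$$

**SPSA-B ($s\in(1,2]$).** The coordinates of $\Delta(n)$ are independent symmetric signs, and
$$\delta_k=\varepsilon_k/\sqrt2,\qquad b_k=0,\qquad \sigma=(s-1)/2.$$

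### 3.2. Comparison of algorithms

SPSA-B is the one-measurement recursion of Spall (1997) with a particular schedule and no added noise. The idea that the perturbations themselves can supply annealing noise appears in Maryak and Chin (2008). SPSA-S uses the spherical estimator of Flaxman *et al.* (2005), and its offset $b_k$ acts like the injected noise of Kushner (1987). The random stage lengths serve a purpose similar to the random stopping index of Ghadimi and Lan (2013).

The two-simulation recursions lack this source of noise. If $J$ is even and the output is noiseless, SPSA-1 started at the origin never moves, even when the origin is a maximum. Convergence to minima, which Bhatnagar *et al.* (2001) assert in a remark, therefore needs an additional mechanism.

As in SPSA-1, the averaging blocks grow. Condition (2) is the price of letting $\delta_k\to0$. It depends on the model, as the admissible perturbation size does in SPSA-1. If $\rho$ decays at any polynomial rate, known or not, then $L_k=2^{k^3}$ satisfies (2).

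By the Borel–Cantelli lemma, $\log M_k\sim\log\mathbb EM_k$ almost surely. Also $T_{k+1}=T_k^{1+o(1)}$. Hence the gains used at update $n$ are powers of $n$, up to factors $n^{o(1)}$.

## 4. Convergence analysis

We treat the two algorithms together, and put
$$\kappa=1+\frac{2(N-1)}s .$$
Estimates for stage $k$ are asserted for all large $k$, and we often drop the subscript $k$. The letter $c$ denotes positive constants that do not depend on $k$. We write $\nabla^2$ for the Laplacian, $D^2$ for the Hessian, and $v_R$ for the Lebesgue average of $v$ over $R$. Put $\Lambda=T/\ell^2$, so that $\Lambda\ge1/T$.

### 4.1. Test functions

For SPSA-S, let $U=J$ and $\omega=1$, and let $U_k(\theta)$ be the average of $J$ over the ball of radius $\delta\sqrt N$ about $\theta$. For SPSA-B, let $U_k=U=-1/J$ and $\omega=J^2$.

In both cases $U$ satisfies (A1) and is an increasing bi-Lipschitz function of $J$. It varies by at most $cT$ over distance $\ell$. The function $\omega$ is Lipschitz, with $1\le\omega\le c$. On $C$, define
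$$\mathcal Lu=\omega\,(T\nabla^2u-\nabla U_k\cdot\nabla u),\qquad d\nu=\omega^{-1}e^{-U_k/T}d\theta .$$

**Lemma 4.1.** *On $C$,*
$$|U_k-U|\le cT,\qquad |\nabla U_k|\le \frac{cT}\ell,\qquad |\nabla U_k(x)-\nabla U_k(x')|\le\frac{cT}\ell\Big(\frac{|x-x'|}\ell\Big)^\sigma. \tag{4}$$
*For $\theta\in C$, the increment $\zeta=-[b+aJ(\theta+\delta\Delta)/\delta]\Delta$ satisfies*
$$|\zeta|\le c\ell\varepsilon,\qquad |\mathbb E\zeta+a\omega\nabla U_k|\le c\ell\varepsilon^{2+\sigma},\qquad |\mathbb E\zeta\zeta^{\mathsf T}-2aT\omega I|\le c\ell^2\varepsilon^{2+\sigma}. \tag{5}$$

**Proof.** In both cases $\mathbb E\Delta=0$, $\mathbb E\Delta\Delta^{\mathsf T}=I$ and $aT=\ell^2\varepsilon^2$.

For SPSA-S, the divergence theorem gives
$$\nabla U_k(\theta)=\delta^{-1}\mathbb E[J(\theta+\delta\Delta)\Delta].$$
Since $J$ is Hölder of order $\bar s\ge\sigma$ and $\delta^{\bar s}=T$, (4) follows. The same identity gives $\mathbb E\zeta=-a\nabla U_k$. The bracket in $\zeta$ equals $\sqrt{2aT}(1+O(\varepsilon/T))$, so (1) gives the rest of (5).

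For SPSA-B, $\ell=T$ and (4) follows from (A1). Here $a/\delta=\sqrt{2aT}$, $\omega\nabla U=\nabla J$, and
$$J(\theta+\delta\Delta)=J(\theta)+\delta\Delta\cdot\nabla J(\theta)+O(\delta^s).$$
Thus $\mathbb E\zeta=-a\nabla J+O(a\delta^{s-1})$ and $\mathbb E\zeta\zeta^{\mathsf T}=2aT(J^2I+O(\delta))$, which gives (5). ∎

Let $\mathcal D$ be the class of $C^{2,\sigma}$ functions on $\mathbb R^N$ that are invariant under reflection in each hyperplane containing a facet of $C$. Put
$$\|u\|_k=\|u\|_\infty+\ell\|\nabla u\|_\infty+\ell^2\|D^2u\|_\infty+\ell^{2+\sigma}[D^2u]_\sigma ,$$
where $[\cdot]_\sigma$ is the Hölder seminorm.

Let $\mathcal F_k$ be generated by $M_1,\dots,M_{k-1}$ and the history before stage $k$. The *path of stage $k$* is $\theta(n_k),\dots,\theta(n_{k+1})$. The next two lemmas are proved in the Appendix.

**Lemma 4.2.** *There are $\mathcal F_k$-measurable $r_k\ge0$ with $\mathbb E[r_k\mid M_1,\dots,M_{k-1}]\le cT_k^2$ and the following property. Let $A,S,B,D\subset C$ be Borel sets with $B\subset S$. Let $u\in\mathcal D$ be nonnegative, with*
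$$u\ge1\ \text{ on }B,\qquad \mathcal Lu+\lambda(1_D-u)\le0\ \text{ on }C\setminus S.$$
*Consider the event that the path of stage $k$ visits $A$ and, from its first visit onward, either first enters $S$ at a point of $B$, or avoids $S$ and ends in $D$. Given $\mathcal F_k$, this event has probability at most $\sup_Au+\|u\|_kr_k$.*

**Lemma 4.3.** *Let $V,F$ be Lipschitz on $C$, with $V\ge0$, $V\not\equiv0$ and $\|V\|_\infty+\ell\operatorname{Lip}V\le3\Lambda$. Then $(V-\mathcal L)u=F$ has a unique solution $u\in\mathcal D$. It satisfies*
$$\int_C(T\omega\nabla u\cdot\nabla v+Vuv)\,d\nu=\int_CFv\,d\nu\qquad\text{for all }v\in H^1(C), \tag{6}$$
$$\|u\|_k\le c\|u\|_\infty+c\Lambda^{-1}(\|F\|_\infty+\ell\operatorname{Lip}F). \tag{7}$$
*If $F\ge0$, then $u\ge0$. If also $F\not\equiv0$, then $u$ attains its maximum on the support of $F$.*

For a nonempty closed set $E\subset C$, put
$$V_E(\theta)=\Lambda\min\Big\{1,\Big(2-\frac{\operatorname{dist}(\theta,E)}{k\ell}\Big)_+\Big\}.$$
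For a function $f$ on $C$, put
$$Q_f(v)=\int_C\big[T\omega|\nabla v|^2+\lambda(v-f)^2\big]\,d\nu .$$

**Lemma 4.4.** *Let $f:C\to[0,1]$ have $\operatorname{Lip}f\le1/\ell$. Let $g$ be Lipschitz and equal to $1$ wherever $V_E>0$. Then there is $\psi\in\mathcal D$ with $0\le\psi\le1$, $\|\psi\|_k\le c$, and*
$$\psi\ge\tfrac12\ \text{ on }E,\qquad \mathcal L\psi+\lambda(f-\psi)\le0,\qquad Q_f(\psi)\le Q_f(g).$$

**Proof.** Solve $(\lambda+V_E-\mathcal L)\psi=V_E+\lambda f$. Then $\phi=1-\psi$ solves the same equation with right side $\lambda(1-f)$. So Lemma 4.3 gives $0\le\psi\le1$, the norm bound and the differential inequality. By (6), $\psi$ minimizes $Q_f(v)+\int V_E(1-v)^2d\nu$. Hence $Q_f(\psi)\le Q_f(g)$.

Fix $x\in E$. Let $z$ maximize $\phi(z)-|z-x|^2/(k\ell)^2$ over the ball $|z-x|\le k\ell$ in $\mathbb R^N$. On this ball the reflected $V_E$ equals $\Lambda$. If $z$ is on the boundary, then $\phi(x)\le0$.

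Otherwise $|\nabla\phi(z)|\le2/(k\ell)$ and $\nabla^2\phi(z)\le2N/(k\ell)^2$. The equation and (4) then give $\Lambda\phi(z)\le\lambda+c\Lambda/k$. Hence $\phi(x)\le\phi(z)\le1/2$. ∎

### 4.2. Convergence of the cost

Let $\mathcal N_k$ be the event that
$$U(\theta(n'))\le U(\theta(n))+2k^3T_k\quad\text{whenever }n_k\le n\le n'\le n_{k+1}.$$

**Theorem 4.1.** *For every $\tau\ge1$, $\mathbb P(\mathcal N_k^c\mid\mathcal F_k)\le c(T_k+r_k/T_k)$. Almost surely, $\mathcal N_k$ holds for all large $k$ and $J(\theta(n))$ converges.*

**Proof.** Fix a level $\alpha$ such that $A=\{U\le\alpha\}$ and $E=\{U\ge\alpha+k^3T\}$ are nonempty. Apply Lemma 4.4 with $f=0$ and
$$g=\min\{1,(U_k-\alpha-k^3T/2)_+/T\}.$$
This $g$ is admissible because $U$ varies by at most $ckT$ over distance $2k\ell$. By (4),
$$Q_0(g)\le c\Lambda e^{-\alpha/T-k^3/2}.$$
Since $|\nabla\psi|\le c/\ell$, each $x\in A$ satisfies
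$$\int\psi^2d\nu\ge c^{-1}\psi(x)^{N+2}\ell^Ne^{-\alpha/T}.$$
Hence $\psi(x)^{N+2}\le c\Lambda\lambda^{-1}\ell^{-N}e^{-k^3/2}$. As $\log(1/T)=O(k^2)$, we obtain $\psi\le T^2$ on $A$, uniformly in $\alpha$.

Apply Lemma 4.2 with $u=2\psi$, $S=B=E$ and $D=\emptyset$. The conditional probability of visiting $A$ and later $E$ is at most $c(T^2+r_k)$. If $\mathcal N_k$ fails, this happens for one of at most $c/T$ levels $\alpha\in T\mathbb Z$. This proves the bound, and shows that $\sum_k\mathbb P(\mathcal N_k^c)<\infty$.

Now $\sum_{j>k}j^3T_j=o(T_k)$. So almost surely, for all large $k$,
$$U(\theta(n'))\le U(\theta(n))+T_k/2\qquad\text{whenever }n'\ge n\ge n_{k+1}. \tag{8}$$
Therefore $\limsup U(\theta(n))\le\liminf U(\theta(n))$. ∎

### 4.3. Convergence to local minima

The exponent $\kappa$ comes from the next estimate, which bounds the electrical resistance along an arbitrary connected set. Its proof, in the Appendix, adapts the path method of Holley *et al.* (1989) so as to obtain the exact power of $T$.

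**Lemma 4.5.** *Fix $c_1\in(0,1]$. Let $\Gamma\subset C$ be connected, with $U\le\alpha$ on $\Gamma$. Let $R,R'\subset C$ be axis-parallel cubes of side $c_1\ell$ that meet $\Gamma$. Then, for $v\in C^1(C)$,*
$$|v_R-v_{R'}|^2\le cT^{-\kappa}e^{\alpha/T}\int_CT\omega|\nabla v|^2d\nu .$$
*Moreover, $\Lambda^{-1}\le T^{-\kappa}\ell^N$.*

Fix a number $r$ such that $E=\{U\le r\}$ is nonempty, and put
$$S_k=\{\theta\in C:\operatorname{dist}(\theta,E)\le2k\ell_k\}.$$
Let $D_k$ be the set of $x\in C$ whose component in $\{U\le U(x)+T_k\}$ meets $E$. This set is closed, because Hausdorff limits of compact connected sets are connected. Let $\mathcal T_k(r)$ be the event that the path of stage $k$ avoids $S_k$ and ends in $D_k$.

**Lemma 4.6.** *If $\tau\ge\kappa$, then $\mathbb P(\mathcal T_k(r)\mid\mathcal F_k)\le1-c^{-1}+cr_k$.*

**Proof.** We bound occupation times by resistances, as one does for electrical networks (Doyle and Snell, 1984). Let $\{x_i\}$ be a maximal $\ell$-separated subset of $D_k$. It has at most $c\ell^{-N}$ points. Put
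$$\chi_i=\min\{1,(2-|\theta-x_i|/\ell)_+\},$$
and let $u_i$ solve $(V_E-\mathcal L)u_i=\chi_i$. We claim that $M=\max u_i$ satisfies
$$M\le cT^{-\kappa}\ell^N. \tag{9}$$

By the last assertion of Lemma 4.5, we may assume $M\ge1/\Lambda$. Then (7) gives $|\nabla u_i|\le cM/\ell$. The maximum is attained at a point $x\in C$ with $|x-x_i|\le2\ell$. So $u_i\ge M/2$ on a cube $R\subset C$ of side $c_1\ell$ containing $x$, for a fixed small $c_1$.

Let $\Gamma$ be the union of the segment $[x,x_i]$ and the component of $x_i$ in $\{U\le U(x_i)+T\}$. It contains a point $x'\in E$, and $U\le\alpha:=U(x_i)+cT$ on it. Take a cube $R'\subset C$ of side $c_1\ell$ containing $x'$. On $R'$ we have $V_E=\Lambda$ and $U_k\le\alpha+cT$. Therefore
$$(u_i)_{R'}^2\le c\,\ell^{-N}\Lambda^{-1}e^{\alpha/T}\int V_Eu_i^2\,d\nu\le cT^{-\kappa}e^{\alpha/T}\int V_Eu_i^2\,d\nu .$$
Combining this with Lemma 4.5 and (6),
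$$M^2\le cT^{-\kappa}e^{\alpha/T}\int(T\omega|\nabla u_i|^2+V_Eu_i^2)\,d\nu=cT^{-\kappa}e^{\alpha/T}\int\chi_iu_i\,d\nu\le cT^{-\kappa}\ell^NM .$$
This proves (9).

The sum $u=\sum_iu_i$ solves $(V_E-\mathcal L)u=F$, where $F=\sum_i\chi_i$. We have $1_{D_k}\le F\le c$ and $\operatorname{Lip}F\le c/\ell$. By (7) and (9), $\|u\|_k\le cT^{-\kappa}$. Since $\tau\ge\kappa$, it follows that $\|\lambda u\|_k\le c$.

Put $\psi=1-e^{-\lambda u}$. Then $0\le\psi\le1-c^{-1}$ and $\|\psi\|_k\le c$. Outside $S_k$ we have $V_E=0$, so
$$\mathcal L\psi\le\lambda e^{-\lambda u}\mathcal Lu\le-\lambda(1-\psi)1_{D_k}.$$
Hence $\mathcal L\psi+\lambda(1_{D_k}-\psi)\le0$ there. Apply Lemma 4.2 to $\psi$ with $A=C$, $S=S_k$, $B=\emptyset$ and $D=D_k$. ∎

We can now prove the main theorem.

**Theorem 4.2.** *Assume (A1)–(A3) and (2), and let*
$$\tau\ge1+\frac{2(N-1)}s .$$
*Run SPSA-S, or SPSA-B if $s>1$, from any $\theta(0)\in C$. Then, almost surely, $J(\theta(n))$ converges to a limit $J_\infty$, and all limit points of $\{\theta(n)\}$ lie in one connected component of $\{\theta\in C:J(\theta)\le J_\infty\}$ on which $J\equiv J_\infty$. In particular, every limit point belongs to $K_0$.*

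**Proof.** Almost surely $r_k\to0$. Since $\mathcal T_k(r)\in\mathcal F_{k+1}$, Lemma 4.6 and Lévy's conditional Borel–Cantelli lemma show that $\mathcal T_k(r)$ fails for infinitely many $k$, almost surely. Fix an outcome on which this holds for every rational $r>\min_CU$, and on which (8) holds for large $k$.

Let $U_\infty=\lim U(\theta(n))$. The steps tend to zero, so the set of limit points is connected. It therefore lies in a single component $P$ of $\{U\le U_\infty\}$. Suppose that $U(x')<U_\infty$ for some $x'\in P$, and choose a rational $r\in(U(x'),U_\infty)$.

Let $\Pi_k$ be the closure of the polygonal line through the points $\theta(n)$, $n\ge n_{k+1}$. It is connected and meets $P$. Along a step of stage $j$, the function $U$ varies by at most $cT_j$. So (8) gives, for large $k$,
$$U\le U(\theta(n_{k+1}))+T_k\quad\text{on the connected set }\Pi_k\cup P .$$
This set contains $x'$, and hence $\theta(n_{k+1})\in D_k$.

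Since $U_\infty>r$, the path of stage $k$ also avoids $S_k$ for large $k$. Thus $\mathcal T_k(r)$ holds for all large $k$, a contradiction. So $U$, and therefore $J$, is constant on $P$. ∎

**Corollary 4.1.**

(a) *If $J$ is continuously differentiable and (A2) and (A3) hold, then SPSA-S with $s=1$ and $\tau\ge2N-1$ satisfies $\operatorname{dist}(\theta(n),K_0)\to0$ almost surely. Moreover, $K_0$ is contained in the stationary set $K=\{\theta\in C:\pi(\theta-\nabla J(\theta))=\theta\}$.*

(b) *In Theorem 4.2, suppose that $J$ takes only finitely many values at its ordinary local minima on $C$. Then almost surely every limit point is an ordinary local minimum.*

**Proof.** (a) Convergence follows from Theorem 4.2. At a point outside $K$, the cost strictly decreases along some feasible segment, so that point is not in $K_0$.

(b) Let $x\in K_0$ and $\alpha=J(x)$. Choose $\eta>0$ so that no ordinary local minimum has its value in $(\alpha-\eta,\alpha)$. The component of $x$ in the compact set $\{J\le\alpha\}$ misses $\{J\le\alpha-\eta\}$. Hence some relatively open and closed subset $O$ of $\{J\le\alpha\}$ contains $x$ and misses $\{J\le\alpha-\eta\}$.

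Every minimizer of $J$ on $O$ is an ordinary local minimum on $C$, so its value is $\alpha$. Thus $x$ is itself such a minimizer. ∎

**Remark.** The usual argument with $J$ as a Liapunov function requires the set of critical values to have empty interior (Benaïm, 1999). This can fail for continuously differentiable functions (Whitney, 1935). Theorem 4.2 needs no such condition. Without the hypothesis of (b), however, a point of $K_0$ may be a limit of lower wells that are separated from it by barriers.

## 5. Sharpness of the exponent

Let $N\ge2$. We give two examples in which the way down is level or descending but very narrow. Such obstacles are known in physics as entropic barriers (Zwanzig, 1992).

The results apply to both algorithms and to every model satisfying (A2) and (A3) with the stated cost. One such model is $Y(j+1)=J(\tilde\theta_j)$, with $h(y)=y$ on the range of $J$.

In both proofs we condition on $M_1=\dots=M_{k_0-1}=0$ for a large $k_0$. This event has positive probability. On it, stage $k_0$ starts from $\theta(0)$, and the bounds of Lemma 4.2 and Theorem 4.1 remain valid. It therefore suffices to give summable bounds on the probability of a first failure in stage $k$.

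**Theorem 5.1.** *Let $s\in(0,2]$ and $1<\tau<\kappa$. There are a box, a starting point and a cost satisfying (A1) such that, with positive probability, no limit point of $\{\theta(n)\}$ lies in $K_0$. For $s=1$ the cost is continuously differentiable.*

**Proof.** *The cost.* Let $C=[-1,1]\times[0,1]^{N-1}$, $P=C\cap\{\theta_1\le0\}$ and $\theta(0)=(-1,0,\dots,0)$. Fix a small $\eta>0$. Let $d=d_k$ and $v=v_k$ be the largest powers of $2$ not exceeding $T^\eta$ and $T^{(1-\eta)/s}$, respectively.

Divide the cube $[d,2d]\times[0,d]^{N-1}$ into $m=(d/v)^N$ cells of side $v$. Number them back and forth, layer by layer, so that consecutive cells share a facet. The first cell has a facet in $\{\theta_1=d\}$, and the last has one in $\{\theta_1=2d\}$. Call these $m+1$ facets *doors*.

Let $W_k$ be the union of all other facets of the cells and the closure of the part of the slab $\{d\le\theta_1\le2d\}\subset\mathbb R^N$ outside the cube. Choose a smooth $\Phi_k:\mathbb R^N\to[0,1]$ that equals $1$ within $v/8$ of $W_k$ and vanishes beyond $v/4$, with $j$th derivatives $O(v^{-j})$. For a large $k_1$ and a small $c_2>0$, put
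$$J^\circ=2+\sum_{k\ge k_1}k^3T_k\Phi_k,\qquad J=J^\circ-c_2(\theta_1-\tfrac12)_+^3 .$$
The $k$th term has Hölder norm of order $s$ at most $ck^3Tv^{-s}\le ck^3T^\eta$, which is summable. So (A1) holds, and $J\in C^1$ when $s=1$.

The polygonal line through the centers of the doors and cells stays at distance at least $v/2$ from $W_k$. Joining these lines for successive $k$ gives a path from the origin to $\{\theta_1>1/2\}$ on which $J\le2$. Since $J=2$ on $P$, no point of $P$ belongs to $K_0$.

*A function of small energy.* We apply Lemma 4.4 to the cost $J^\circ$, with
$$E=\{\theta_1\ge4d\},\qquad f=\min\{1,(3+\theta_1/d)_+\}.$$
The operators $\mathcal L$ for $J$ and $J^\circ$ agree outside $E$. Subtract a constant from $U$ and $U_k$ so that $U=0$ on $P$. The density of $\nu$ is then at most $c$ on $C$ and at least $1/c$ on $P$. Within $v/8$ of $W_k$ it is at most $ce^{-k^3/c}$.

Take the function that equals $i/m$ on the $i$th cell, $1$ on $\{\theta_1>2d\}$ and $0$ elsewhere. Let $g$ be its mollification at radius $v/16$. Everywhere, $|\nabla g|\le c/v$.

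A ball of radius $v/16$ that misses $W_k$ meets a bounded number of cells, and these are linked by doors. So farther than $v/8$ from $W_k$ we have $|\nabla g|\le c/(mv)$, and there $\nabla g$ is supported in a set of volume at most $cmv^N$. Also $g=f$ when $|\theta_1|\ge3d$. Consequently
$$Q_f(g)\le cTv^{2N-2}d^{-N}+cTv^{-2}e^{-k^3/c}+c\lambda d\le c\lambda d .$$
The last step holds for small $\eta$, because the first term is $O(T^{\kappa-\eta(\kappa-1+N)})$ and $\kappa>\tau$. The function $\psi$ of Lemma 4.4 therefore satisfies
$$\int_P\psi^2\,d\theta\le cd,\qquad\int_P|\nabla\psi|^2\,d\theta\le cT^{\tau-1}.$$

*Trapping.* Let $A_k=C\cap\{\theta_1\le-2d\}$ and $x\in A_k$. On the ball of radius $d$ about $x$, the reflected drift and $V_E$ vanish. The equation defining $\psi$ thus gives $|\nabla^2\psi|\le T^{\tau-1}$ there.

So $\psi(x)$ differs from its average over this ball by at most $cT^{\tau-1}$. By the Poincaré inequality on $P$, that average differs from $\psi_P$ by at most $c(d^{-N}T^{\tau-1})^{1/2}$. Taking $\eta(N+1)<\tau-1$, we obtain $\sup_{A_k}\psi\le c\sqrt d$.

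Apply Lemma 4.2 with $u=2\psi$, $A=A_k$, $S=B=E$ and $D=C\setminus A_k$. The probability that stage $k$ starts in $A_k$ and then enters $E$ or ends outside $A_k$ is at most $c\sqrt{d_k}+cT_k^2$. This is summable, and $A_k\subset A_{k+1}$. Hence, with positive probability, $\theta_1<4d_k$ throughout every stage $k\ge k_0$. All limit points then lie in $P$. ∎

The limit points in this example lie on a flat shelf. The next example shows that further smoothness cannot lower the exponent below its value $N$ at $s=2$. Its limit is not a local minimum in either sense.

**Theorem 5.2.** *Let $1<\tau<N$, $C=[0,1]^N$ and $\theta(0)=0$. There is a polynomial $J$ that strictly decreases along an edge leaving the origin, and for which $\theta(n)\to0$ with positive probability.*

**Proof.** Write $\theta=(x,y)$ with $y\in[0,1]^{N-1}$. For an even $p\ge8$, put
$$q=\frac{p(N-1)}2,\qquad\eta=\frac1{4(p+1)},\qquad\beta=\frac{2q-2}{p+2}-2\eta .$$
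As $p\to\infty$, $\beta\to N-1$. Fix $p$ with $\beta>\tau-1$. Then fix an integer $m>4(p+2)$ so large that
$$\beta':=4q/m<\min\{1,\ \tau-1,\ \beta+1-\tau\}.$$
With a constant $J_0$ that makes $J\ge1$ on $C^+$, let
$$G=\sum_iy_i(x^p+y_i^p),\qquad J=J_0+G-x^m .$$
For either algorithm, $\mathcal L=T\omega\nabla^2-(\nabla J+O(T))\cdot\nabla$. Put $R=T^{2/m}$ and $x_0=T^{1/(p+2)}\le R^2$, and define
$$A_k=\{x\le R^2,\ G\le T^{1-\eta}\},\qquad S=\{x\ge R\}\cup\{G\ge T^{1-2\eta}\},$$
$$B=\{R\le x\le2R,\ G<T^{1-2\eta}\}.$$
The sets $B$ and $C\setminus S$ shrink to the origin as $k\to\infty$.

*A Liapunov function.* Let $I=x^2-p|y|^2$ and $\phi=I_+^q$. Direct calculation gives
$$-\nabla J\cdot\nabla I=2mx^m+2p(p+1)\sum_iy_i^{p+1},\qquad\nabla^2I=2-4q,\qquad|\nabla I|^2=4x^2+4p^2|y|^2 .$$

Suppose $x\ge x_0$ and $G<T^{1-2\eta}$. Then
$$|y|\le G/x^p\le T^{2/(p+2)-2\eta}=o(T^{1/(p+1)}).$$
So $|y|=o(x)$, $|y|^{p+1}=o(T)$ and $\phi\ge x^{2q}/2$. If also $x<R$, then $x^m\le T^2$, and
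$$\mathcal L\phi=qI^{q-1}T\omega\,[\,2-4q+4(q-1)+o(1)\,]\le-T\phi .$$

At points outside $S$ with $x<x_0$ and $I>0$, we have $I\le x_0^2$, $|\nabla I|\le cx_0$ and $|\mathcal LI|\le cT^{1-2\eta}$. Hence $\mathcal L\phi+T\phi\le cx_0^{2q-2}T^{1-2\eta}=cT^{1+\beta}$ there. Where $I\le0$, both $\phi$ and $\mathcal L\phi$ vanish.

Finally, $\theta\cdot\nabla G=(p+1)G$. So for some constant $c_3$, on $C\setminus S$,
$$\mathcal L\phi\le-T\phi+c_3T^{1+\beta},\qquad\mathcal L|\theta|^2\le c_3T-G .$$

Multiply $\phi$ and $|\theta|^2$ by a fixed smooth radial cutoff that equals $1$ near the origin and is supported in $\{|\theta|<1/2\}$. Both products extend by reflection to members of $\mathcal D$. With this convention, put
$$u=2T^{-\beta'}(\phi+c_3T^{1+\beta-\tau})+T^{\eta-1}(\lambda|\theta|^2+c_3T).$$
Then $\|u\|_k\le c/T$, and $u\ge1$ on $B$. On $C\setminus S$,
$$\mathcal Lu-\lambda u\le-2T^{1-\beta'}\phi-\lambda T^{\eta-1}G\le-\lambda1_{C\setminus A_k}.$$
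For the last inequality, note that $x>R^2$ implies $2T^{1-\beta'}\phi\ge T^{1+\beta'}\ge\lambda$.

*Trapping.* On $A_{k-1}$ we have $\phi\le T_{k-1}^{2\beta'}=T^{2\beta'-o(1)}$. So $\sup_{A_{k-1}}u\le T^{1/c}$.

Suppose that stage $k$ starts in $A_{k-1}$, which is disjoint from $S$, and that $\mathcal N_k$ holds. At a first entrance to $S$ we have $x\le2R$, and
$$G=J-J_0+x^m\le T_{k-1}^{1-\eta}+ck^3T+(2R)^m<T^{1-2\eta}.$$
Thus the entrance occurs in $B$.

Apply Theorem 4.1, and Lemma 4.2 with $A=A_{k-1}$ and $D=C\setminus A_k$. The probability that stage $k$ starts in $A_{k-1}$ and then enters $S$ or ends outside $A_k$ is at most $T_k^{1/c}+cT_k$. This is summable. So, with positive probability, every stage $k\ge k_0$ avoids its set $S$, and then $\theta(n)\to0$. ∎

## 6. Conclusions

One-simulation SPSA, run in stages of random length, converges almost surely to the set $K_0$ of local minima for any Hölder average cost. Among the schedules of Section 3 with $\tau>1$, this holds for all costs of order $s$ exactly when $\tau\ge1+2(N-1)/s$. For polynomial costs the threshold is $N$.

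The results are asymptotic, and the lower bounds concern these recursions. They do not apply to methods that search the whole box, such as that of Yakowitz *et al.* (2000). The proof uses both the random stage lengths and the rapid drop in temperature between stages. We have not determined whether either can be dispensed with.

## References

- Bebendorf, M. (2003) A note on the Poincaré inequality for convex domains. *Zeitschrift für Analysis und ihre Anwendungen*, **22**, 751–756.
- Benaïm, M. (1999) Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68.
- Bhatnagar, S., Fu, M.C., Marcus, S.I. and Bhatnagar, S. (2001) Two-timescale algorithms for simulation optimization of hidden Markov models. *IIE Transactions*, **33**, 245–258.
- Doyle, P.G. and Snell, J.L. (1984) *Random Walks and Electric Networks*, Mathematical Association of America.
- Flaxman, A.D., Kalai, A.T. and McMahan, H.B. (2005) Online convex optimization in the bandit setting: gradient descent without a gradient. *Proceedings of SODA*, 385–394.
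- Gelfand, S.B. and Mitter, S.K. (1991) Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM Journal on Control and Optimization*, **29**, 999–1018.
- Ghadimi, S. and Lan, G. (2013) Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, **23**, 2341–2368.
- Gilbarg, D. and Trudinger, N.S. (2001) *Elliptic Partial Differential Equations of Second Order*, Springer.
- Hajek, B. (1988) Cooling schedules for optimal annealing. *Mathematics of Operations Research*, **13**, 311–329.
- Holley, R.A., Kusuoka, S. and Stroock, D.W. (1989) Asymptotics of the spectral gap with applications to the theory of simulated annealing. *Journal of Functional Analysis*, **83**, 333–347.
- Karatapanis, K. (2018) One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760.
- Kartikey, K. and Bhatnagar, S. (2026) Finite-time analysis of multi-timescale stochastic optimization algorithms. arXiv:2603.29380.
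- Kushner, H.J. (1987) Asymptotic global behavior for stochastic approximation and diffusions with slowly decreasing noise effects: global minimization via Monte Carlo. *SIAM Journal on Applied Mathematics*, **47**, 169–185.
- Li, J. (2026) Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298.
- Liu, C., Wan, Z., Ye, H. and Lui, J.C.S. (2026) Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549.
- Liu, H., Li, Q. and Wai, H.-T. (2024) Two-timescale derivative free optimization for performative prediction with Markovian data. arXiv:2310.05792.
- Maryak, J.L. and Chin, D.C. (2008) Global random optimization by simultaneous perturbation stochastic approximation. *IEEE Transactions on Automatic Control*, **53**, 780–783.
- Payne, L.E. and Weinberger, H.F. (1960) An optimal Poincaré inequality for convex domains. *Archive for Rational Mechanics and Analysis*, **5**, 286–292.
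- Pemantle, R. (1990) Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, **18**, 698–712.
- Qiu, J., Ma, B., Milzarek, A. and Zhang, J. (2026) Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001.
- Raimond, O. and Tarrès, P. (2023) Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.
- Spall, J.C. (1992) Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, **37**, 332–341.
- Spall, J.C. (1997) A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica*, **33**, 109–112.
- Tadić, V.B. and Doucet, A. (2017) Asymptotic bias of stochastic gradient search. *Annals of Applied Probability*, **27**, 3255–3304.
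- Whitney, H. (1935) A function not constant on a connected set of critical points. *Duke Mathematical Journal*, **1**, 514–517.
- Yakowitz, S., L'Ecuyer, P. and Vázquez-Abad, F. (2000) Global stochastic optimization with low-dispersion point sets. *Operations Research*, **48**, 939–950.
- Zhang, Y., Liang, P. and Charikar, M. (2017) A hitting time analysis of stochastic gradient Langevin dynamics. *Proceedings of COLT*.
- Zwanzig, R. (1992) Diffusion past an entropy barrier. *Journal of Physical Chemistry*, **96**, 3926–3930.

## Appendix

**Proof of Lemma 2.1.** The bound in (A3) is uniform over M-sequences. Otherwise, choose for each $i$ an M-sequence with $\sup_j\mathbb EW(Z(j))\ge4^i$, and run the $i$th with probability $2^{-i}$. The result is an M-sequence that violates (A3).

Now take any sequence of block lengths $L\to\infty$, with any starting times $j$ and M-sequences as in the definition of $\rho$. Let $\hat\mu$ be the empirical law of $Z(j+1),\dots,Z(j+L)$. By the uniform bound, the random pairs $(\tilde\theta_j,\hat\mu)$ are tight.

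For bounded continuous $\varphi$, orthogonality of martingale differences gives
$$\mathbb E\Big|\int(\varphi-p_{\tilde\theta_j}\varphi)\,d\hat\mu\Big|\le2\|\varphi\|_\infty(L^{-1/2}+L^{-1}).$$
By (A2), the integral is a bounded continuous function of the pair. Let $\varphi$ range over a countable measure-determining class. Then, for every limit in law $(\theta,\mu)$, the measure $\mu$ is almost surely $p_\theta$-invariant, so $\mu=\mu_\theta$.

The function $(\theta,\mu)\mapsto|\int h\,d\mu-J(\theta)|$ is bounded and continuous, and it vanishes at every such limit. Its expectation therefore tends to zero. ∎

**Proof of Lemma 4.2.** By (5) and Taylor's formula, for $\theta\in C$,
$$\mathbb Eu(\theta+\zeta)\le u(\theta)+a\mathcal Lu(\theta)+c\|u\|_k\varepsilon^{2+\sigma}.$$

*The projection.* Put $z=\theta+\zeta$. Reflection symmetry gives $\nabla u(\pi z)\cdot(z-\pi z)=0$. Hence
$$|u(z)-u(\pi z)|\le c\|u\|_k\ell^{-2}|z-\pi z|^2\le c\|u\|_k(\varepsilon/\ell)|z-\pi z| .$$
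Let $\Theta$ be the squared distance to the center of $C$. Then
$$\Theta(z)-\Theta(\pi z)\ge c^{-1}|z-\pi z|,\qquad \mathbb E\Theta(z)-\Theta(\theta)\le c\ell\varepsilon^2,$$
where the second bound uses (4) and (5).

For a large constant $c_4$, put $\tilde u=u+c_4\|u\|_k(\varepsilon/\ell)\Theta$. Then $\tilde u(\pi z)\le\tilde u(z)$, and so
$$\mathbb E\tilde u(\pi(\theta+\zeta))\le\tilde u(\theta)+a\mathcal Lu(\theta)+c\|u\|_k\varepsilon^{2+\sigma}. \tag{10}$$
By (1), $0\le\tilde u-u\le c\|u\|_kT^2$ on $C$.

*The simulation error.* Put $e(n)=H(n)-J(\theta(n)+\delta\Delta(n))$. The iterate $\theta(n+1)$ lies within $c\ell\varepsilon|e(n)|$ of $\pi(\theta(n)+\zeta)$. This changes the value of $\tilde u$ by at most $c\|u\|_k\varepsilon|e(n)|$.

*Summing over the stage.* Realize $M_k$ by tossing a coin before each update. The coin ends the stage with probability $p$, where $p/(1-p)=a\lambda$.

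From the first visit to $A$, follow the process $\tilde u(\theta(n))$. Freeze it on entrance to $S$. If the stage ends before that, replace it by $1_D(\theta(n))$ and freeze it.

At a state $\theta\notin S$, (10) shows that its expected increment, apart from the error terms, is at most
$$p(1_D-u)+(1-p)a\mathcal Lu=(1-p)a\,[\mathcal Lu+\lambda(1_D-u)]\le0 .$$
The process is bounded. Its final value is nonnegative, and is at least $1$ on the event in the lemma. Summing the increments proves the stated bound with
$$r_k=cT^2+c\,\mathbb E\Big[\sum_{n_k\le n<n_{k+1}}\big(\varepsilon^{2+\sigma}+\varepsilon|e(n)|\big)\,\Big|\,\mathcal F_k\Big].$$

Given all the stage lengths, the parameters form an M-sequence with deterministic block boundaries. So $|e(n)|$ has conditional mean at most $\rho(L_k)\le c\varepsilon^2$. Since $\mathbb EM_k=1/(a\lambda)$, (1) gives $\mathbb E[r_k\mid M_1,\dots,M_{k-1}]\le cT^2$. ∎

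**Proof of Lemma 4.3.** The form in (6) is coercive on $H^1(C)$, so (6) has a unique solution. Every solution in $\mathcal D$ satisfies (6), by integration by parts.

Extend $u,U_k,\omega,V,F$ to $\mathbb R^N$ by repeated reflection. The extension of $u$ is a periodic weak solution of
$$T\nabla^2u=\nabla U_k\cdot\nabla u+(Vu-F)/\omega .$$
In the variable $z=\theta/\ell$, this reads
$$\nabla_z^2u=\mathbf b\cdot\nabla_zu+\frac{Vu-F}{\omega\Lambda},\qquad\mathbf b=\frac\ell T\nabla U_k,\qquad|\mathbf b|\le c . \tag{11}$$

We use two interior estimates for concentric balls of radii $1$ and $2$ (Gilbarg and Trudinger, 2001, Theorems 4.6, 8.8 and 9.11 and Lemma 9.16, with Sobolev embedding).

1. Suppose $v\in H^1$ solves $\nabla^2v=\mathbf b\cdot\nabla v+b_0v+f$ on the larger ball, with $\mathbf b,b_0,f$ bounded. Then $v\in C^{1,\sigma}$ on the smaller ball, with norm at most $c(\sup|v|+\sup|f|)$. Here $c$ depends only on $N$, $\sigma$ and the bounds on $\mathbf b$ and $b_0$.
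2. If $\nabla^2v\in C^{0,\sigma}$ on the larger ball, then $v\in C^{2,\sigma}$ on the smaller ball, with norm at most $c(\sup|v|+\|\nabla^2v\|_{C^{0,\sigma}})$.

The first estimate bounds the $C^{1,\sigma}$ norm of $u$, in the variable $z$, by the right side of (7). By (4), the right side of (11) then obeys the same bound in $C^{0,\sigma}$ on the rescaled box. It is invariant under the reflections, because both gradients in the inner product are reflected. So the bound holds on all of $\mathbb R^N$. The second estimate now gives $u\in\mathcal D$ and (7).

If $F\ge0$, taking $v=\min(u,0)$ in (6) shows that $u\ge0$. If also $F\not\equiv0$, let $M'$ be the maximum of $u$ on the support of $F$. Taking $v=(u-M')_+$ shows that $v$ is constant. Since $v$ vanishes on that support, $u\le M'$. ∎

**Proof of Lemma 4.5.** Put $w=T^{1/s}$. Then $w^2\le\ell\le w$ and $w^{2-2N}=T^{1-\kappa}$. In particular,
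$$T^{-\kappa}\ell^N\ge w^2/T\ge1/\Lambda,$$
which is the last assertion.

*A chain of cells.* Divide $C$ into congruent closed boxes with sides between $w$ and $2w$. Choose $x\in R\cap\Gamma$ and $x'\in R'\cap\Gamma$. Since $\Gamma$ is connected, there are distinct cells $C_1,\dots,C_m$ with $x\in C_1$ and $x'\in C_m$, and points $z_i\in\Gamma\cap C_i\cap C_{i+1}$ for $1\le i<m$.

Call a coordinate of $z_i$ *free* if it is at distance at least $w$ from both ends of its interval. Build a box $R_i\subset C$ with vertex $z_i$ as follows.

- In a free coordinate, its edge has length $w$. If $s>1$, this edge points in a direction in which the derivative of $U$ at $z_i$ is nonpositive.
- In any other coordinate, its edge has length $\ell$ and points away from the nearby facet of $C$.

Put $R_0=R$ and $R_m=R'$. By (A1), $U\le\alpha+cT$ on every $R_i$.

*One link.* Let $C_i^*$ be the set of points of $C$ within sup-distance $w$ of $C_i$. It contains $R_{i-1}$ and $R_i$. By (A1), there is an affine function $P_i$ with $|U-P_i|\le cT$ on $C_i^*$. When $s\le1$, a constant will do.

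For a large constant $c_5$, the convex set
$$G_i=C_i^*\cap\{P_i\le\alpha+c_5T\}$$
contains $R_{i-1}\cup R_i$, and $U\le\alpha+cT$ on it.

Every convex body $G$ satisfies
$$\int_G|v-v_G|^2\le(\operatorname{diam}G)^2\int_G|\nabla v|^2$$
(Payne and Weinberger, 1960; Bebendorf, 2003). Comparing $v_{R_{i-1}}$ and $v_{R_i}$ with $v_{G_i}$ gives
$$|v_{R_{i-1}}-v_{R_i}|\le cw\big(|R_{i-1}|^{-1/2}+|R_i|^{-1/2}\big)\Big(\int_{G_i}|\nabla v|^2\Big)^{1/2}.$$

*Summation.* The cells are distinct, so the sets $G_i$ have bounded overlap. By the Cauchy–Schwarz inequality,
$$|v_R-v_{R'}|^2\le c\Big(\sum_{i=0}^m\frac{w^2}{|R_i|}\Big)\int_{\{U\le\alpha+cT\}}|\nabla v|^2\,d\theta .$$

If $z_i$ has exactly $j$ free coordinates, then $|R_i|=w^j\ell^{N-j}$, and $C_i$ lies within $cw$ of a $j$-dimensional face of $C$. There are at most $cw^{-j}$ such cells. The two end cubes contribute as the case $j=0$ does. Since $\ell\ge w^2$,
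$$\sum_{i=0}^m\frac{w^2}{|R_i|}\le c\sum_{j=0}^Nw^{2-2j}\ell^{\,j-N}\le cw^{2-2N}=cT^{1-\kappa}.$$
Finally, by (4), the integral over $\{U\le\alpha+cT\}$ is at most $cT^{-1}e^{\alpha/T}\int_CT\omega|\nabla v|^2d\nu$. ∎
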